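# The convex penalties for which iterative thresholding always converges linearly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative soft thresholding converges linearly for every operator and all data. We determine which convex penalties share this property with the $\ell_1$ norm. Let $g$ be any proper closed convex function on $\mathbb R^N$. The proximal gradient iteration for $\frac12\|Ku-h\|^2+g(u)$ converges Q-linearly, for every solvable problem, initial point and admissible step sizes, if and only if the faces of the sublevel sets of $g$ exposed by subgradients are boundedly polyhedral and satisfy a quadratic growth condition. An equivalent test involves only the restrictions of the Moreau envelope of $g$ to lines. The condition on faces remains necessary and sufficient for separable penalties on $l^2$. It is so for all closed convex penalties on a Hilbert space if the rate is required to be uniform on bounded sets of initial points. We also show that failure is exceptional: for every norm on $\mathbb R^N$ and any number of measurements, the convergence is linear for almost every $(K,h)$.

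**Keywords:** Iterative thresholding; Linear convergence; Polyhedral faces; Moreau envelope

**Mathematics Subject Classification:** 65K05, 90C25, 65J22, 52A41

## 1 Introduction

Let $X$ be a real Hilbert space, and let $g:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. This paper concerns the problem

$$\min_{u\in X}\ \Phi(u):=\tfrac12\|Ku-h\|^2+g(u),\tag{1.1}$$

where $K$ is a bounded linear operator, possibly zero, from $X$ into a Hilbert space $H$, and $h\in H$. We call $(K,h)$ an *instance* if the solution set $S$ of (1.1) is nonempty.

The model case is $g(u)=\sum_k\omega_k|u_k|$ on $\mathbb R^N$ or $l^2$, with $\inf_k\omega_k>0$. The method below is then the iterative soft thresholding algorithm (ISTA) [6]. For general $g$, see [5].

**Algorithm 1.** Choose $u^0\in X$ and step sizes $s_n>0$, and set
$$u^{n+1}:=\operatorname{prox}_{s_ng}\big(u^n-s_nK^*(Ku^n-h)\big),$$
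where $\operatorname{prox}_{sg}(w)$ is the minimizer of $sg+\frac12\|\cdot-w\|^2$.

The step sizes are always assumed to satisfy

$$0<\underline s\le s_n\le\overline s,\qquad \overline s\,\|K\|^2<2.\tag{1.2}$$

The sequence converges *Q-linearly* if there are $u^*\in S$, $\lambda\in(0,1)$ and $n_0$ such that

$$\|u^{n+1}-u^*\|\le\lambda\|u^n-u^*\|\quad\text{for all }n\ge n_0.\tag{1.3}$$

We call $g$ *always linear* if (1.3) holds for every instance and every sequence generated by Algorithm 1. Here $\lambda$ and $n_0$ may depend on the sequence. We call an instance *uniformly linear* if (1.3) holds with $n_0=0$ and with $\lambda$ depending only on the instance, $\underline s$, $\overline s$ and a bound on $\|u^0\|$.

For the ISTA, Hale, Yin and Zhang [11] and Bredies and Lorenz [4] obtained linear convergence from injectivity or from strict complementarity. Zhang, Hu, Li and Yao [21] proved (1.3) under a condition weaker than both, the orthogonal sparsity pattern. In fact the ISTA converges linearly without any such condition; see [2, 19] for $\mathbb R^N$ and Garrigos, Rosasco and Villa [10] for $l^2$. Linear convergence is therefore a property of the penalty, and one may ask exactly which penalties have it.

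The known answers come from error bounds. These hold without assumptions on $K$ for polyhedral penalties and the group lasso [14, 19], and for $\ell_{1,p}$ norms with $p\in[1,2]\cup\{\infty\}$ [23]. They can fail for $p\in(2,\infty)$ [23] and for the nuclear norm [22].

To state the general criterion, say that $f$ has *quadratic growth* if it attains its minimum and, on each bounded set, $f-\min f\ge c\operatorname{dist}(\cdot,\arg\min f)^2$ for some $c>0$. Call a closed convex set $C$ *boundedly polyhedral* if each bounded subset of $C$ lies in a polytope contained in $C$. Such a set is finite-dimensional. The frameworks of Zhou and So [22] and Drusvyatskiy and Lewis [8] lead to the following sufficient condition.

- SP (subregularity and polyhedrality): for each $v$ in the range of $\partial g$, the function $g-\langle v,\cdot\rangle$ has quadratic growth, and its set of minimizers $G_v$ is boundedly polyhedral.

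In the other direction, it is known that a rate that is uniform in the initial point forces quadratic growth of $\Phi$; see [16]. These results do not settle the question. The failure of an error bound does not by itself produce a sequence violating (1.3), and SP turns out not to be necessary.

For $v\in\partial g(x)$, put

$$D_{x,v}(u):=g(u)-g(x)-\langle v,u-x\rangle+\langle v,u-x\rangle^2.\tag{1.4}$$

This function is convex and nonnegative, and its zero set is

$$F_{x,v}:=\{u: g(u)\le g(x),\ \langle v,u-x\rangle=0\}.$$

This is the face of the sublevel set $\{g\le g(x)\}$ exposed by $v$. We call these sets the *faces* of $g$.

**Definition 1.1.** The penalty $g$ has the *polyhedral growth property* (PGP) if, whenever $v\in\partial g(x)$,

(P) $F_{x,v}$ is boundedly polyhedral, and

(G) $D_{x,v}$ has quadratic growth.

**Remark 1.2.** (i) SP implies the PGP. Indeed, $F_{x,v}=G_v\cap(x+v^\perp)$, which gives (P). If $u$ ranges over a bounded set and $p$ is its projection onto $G_v$, then Lemma 2.1 below gives $\operatorname{dist}(p,F_{x,v})\le C|\langle v,p-x\rangle|$, and (G) follows. The converse is false (Example 4.2).

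(ii) SP holds if and only if $g+\langle c,\cdot\rangle$ has the PGP for every $c\in X$. One direction follows from (i). For the other, take $c=-v$ and the subgradient $0$.

(iii) The weighted $\ell_1$ norm satisfies SP. For a subgradient $v\in l^2$, the set $J=\{k:|v_k|=\omega_k\}$ is finite, and $\omega_k-|v_k|$ is bounded away from zero off $J$. Hence $G_v$ is a finitely generated cone, and $g(u)-\langle v,u\rangle\ge c\operatorname{dist}(u,G_v)$ for some $c>0$.

Write $P:=\operatorname{prox}_g$, and let $E(w):=\min_u\{g(u)+\frac12\|u-w\|^2\}$ be the Moreau envelope. We use two further conditions.

- Line test: if $\|e\|=1$ and $\mu(t):=E(w+te)-E(w)$ satisfies $\mu'(0)=0$, then either $\mu(t)=0$ for some $t>0$, or $\liminf_{t\downarrow0}\mu(t)/t^2>0$.
- FC (flat compactness): whenever $v\in\partial g(x)$, every sequence that is flat at $(x,v)$ has a norm convergent subsequence. Here unit vectors $e^j$ are *flat* at $(x,v)$ if $D_{x,v}(x+r_je^j)=o(r_j^2)$ for some positive $r_j\to0$.

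We call $g$ *separable* if $X=l^2$ and $g(u)=\sum_k\varphi_k(u_k)$, with $\varphi_k$ lower semicontinuous, convex and $\varphi_k\ge\varphi_k(0)=0$. Our main theorem assumes no smoothness or algebraic structure of $g$.

**Theorem 1.3.** *The following assertions are equivalent:*

(a) *every instance is uniformly linear;*

(b) *$g$ has the PGP;*

(c) *$g$ is always linear and satisfies FC;*

(d) *$g$ passes the line test and satisfies FC.*

*If $\dim X<\infty$, then FC is automatic. If $g$ is separable, then FC can be omitted from* (c).

Thus, on $\mathbb R^N$, linear convergence for all operators and data is decided by functions of one real variable. By Remark 1.2(ii), SP becomes the exact condition if an arbitrary linear term is also allowed in (1.1).

The penalty $g=0$ on $l^2$ shows that FC cannot be omitted from (d). We do not know whether it can be omitted from (c) for all penalties in infinite dimensions.

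For semialgebraic penalties, the only alternative to linear convergence is a polynomial rate on some instance.

**Corollary 1.4.** *Let $g$ be semialgebraic on $\mathbb R^N$, and suppose that it lacks the PGP. Then there are an instance, a solution $x$, a rational $\alpha>0$ and $C>0$ such that, with $s_n\equiv1$,*
$$\lim_{n\to\infty}n^\alpha\|u^n-x\|=C$$
*for every $u^0$ in an open half-space. The operator $K$ can be taken to be the orthogonal projection onto a hyperplane.*

The second theorem separates the roles of (P) and (G). Under its hypotheses, (P) is needed only for exceptional data, and (G) only for exceptional pairs $(K,h)$.

**Theorem 1.5.** (a) *Suppose that $g$ has bounded sublevel sets and finite-dimensional faces, and that* (G) *holds whenever $v\in\partial g(x)$. Let $H$ be separable and $K:X\to H$ be bounded and linear. Then $(K,h)$ is uniformly linear for almost every $h$, with respect to any nondegenerate Gaussian measure on $H$.*

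(b) *Let $X=\mathbb R^N$ and $m\ge1$. Lebesgue almost every instance $(K,h)\in\mathbb R^{m\times N}\times\mathbb R^m$ with $h\notin K(\arg\min g)$ has a unique solution and is uniformly linear. In particular, if $g$ is a norm, this holds for almost every pair $(K,h)$.*

Related genericity results concern uniqueness for the lasso [18], semialgebraic problems under linear perturbations [7], and partly smooth penalties with generic data [20]. Part (b) applies to every closed convex penalty.

Section 2 proves Theorem 1.3 and its corollary, Section 3 proves Theorem 1.5, and Section 4 gives examples.

## 2 Proof of Theorem 1.3

We use the following standard facts [1]. The map $P$ is monotone and nonexpansive. One has $x=P(w)$ if and only if $w-x\in\partial g(x)$. The envelope $E$ is convex and continuously differentiable, with $\nabla E=I-P$.

For $v\in\partial g(x)$, write $w:=x+v$ and $\beta(y):=g(x+y)-g(x)-\langle v,y\rangle\ge0$. Expanding the square in the definition of $E$ gives

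$$E(w+z)-E(w)-\langle v,z\rangle=\min_y\big\{\beta(y)+\tfrac12\|z-y\|^2\big\},\tag{2.1}$$

and the minimum is attained at $y=P(w+z)-x$. It also follows from the definitions that

$$v\in\partial g(x')\quad\text{and}\quad D_{x',v}=D_{x,v}\qquad\text{for every }x'\in F_{x,v}.\tag{2.2}$$

Finally, $x$ solves (1.1) if and only if $v:=K^*(h-Kx)\in\partial g(x)$. In that case

$$\Phi(u)-\Phi(x)=\tfrac12\|K(u-x)\|^2+\beta(u-x),\qquad S=F_{x,v}\cap(x+\ker K).\tag{2.3}$$

The first lemma is Hoffman's bound [12]. The second goes back to Klee [13], and we include a proof.

**Lemma 2.1.** *Let $\Pi\subseteq X$ be a polytope, $x\in\Pi$, and $A$ a bounded linear operator on $X$. There is $C$ such that $\operatorname{dist}(p,\Pi\cap(x+\ker A))\le C\|A(p-x)\|$ for all $p\in\Pi$.*

**Lemma 2.2.** *Let $C\subseteq\mathbb R^d$ be closed and convex. If the cone $\Gamma_x:=\{t(y-x):t\ge0,\ y\in C\}$ is closed for every $x\in C$, then $C$ is boundedly polyhedral.*

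*Proof.* We begin with an observation. If $\Gamma_x$ is finitely generated, then $C$ coincides with $x+\Gamma_x$ near $x$. Indeed, by Carathéodory's theorem, short vectors of $\Gamma_x$ are combinations of the generators with small nonnegative coefficients. Consequently the extreme points of the intersection of $C$ with a cube cannot accumulate at $x$. It therefore suffices to show that every $\Gamma_x$ is finitely generated. We use induction on $d$, the case $d=0$ being trivial.

Let $\Gamma=\Gamma_x$ and $y\in\Gamma$, and choose $\delta>0$ with $x+2\delta y\in C$. The cone of $\Gamma$ at $y$ is $\Gamma+\mathbb Ry=\Gamma_{x+\delta y}$, which is closed. So the hypothesis passes from a set to each of its cones. It also passes to intersections with subspaces.

For $y\ne0$, the induction hypothesis now shows that $(\Gamma+\mathbb Ry)\cap y^\perp$ is finitely generated, and hence so is $\Gamma+\mathbb Ry$. The nonzero extreme points of $\Gamma\cap[-1,1]^d$ lie on the boundary of the cube. By the observation, applied to $\Gamma$, they cannot accumulate there. Hence they are finite in number, and they generate $\Gamma$. □

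The next two lemmas give sufficiency. They follow the usual error bound scheme of [2, 8, 14, 22].

**Lemma 2.3.** *If $\Phi$ has quadratic growth, then the instance is uniformly linear.*

*Proof.* Put $d^n:=u^{n+1}-u^n$. The optimality condition for the proximal step gives
$$\zeta^n:=-s_n^{-1}(I-s_nK^*K)d^n\in\partial\Phi(u^{n+1}),\qquad\|\zeta^n\|\le\|d^n\|/\underline s.$$
Let $z\in S$ and $y:=u^{n+1}-z$. Monotonicity of $\partial g$ gives $\langle\zeta^n,y\rangle\ge\|Ky\|^2$. Hence
$$2\langle d^n,y\rangle\le2s_n\big(\langle Kd^n,Ky\rangle-\|Ky\|^2\big)\le\tfrac{s_n}2\|Kd^n\|^2.$$
With $\theta:=1-\overline s\|K\|^2/2>0$, we obtain

$$\|u^{n+1}-z\|^2\le\|u^n-z\|^2-\theta\|d^n\|^2.\tag{2.4}$$

So $d^n\to0$, and the sequence stays in a ball determined by the bound on $\|u^0\|$.

Let $c$ be the growth constant on that ball, and $\delta_n:=\operatorname{dist}(u^n,S)$. Then $c\delta_{n+1}^2\le\Phi(u^{n+1})-\min\Phi\le\|\zeta^n\|\delta_{n+1}$. Therefore $\delta_n\le\kappa\|d^n\|$, where $\kappa:=1+1/(c\underline s)$. By (2.4), $\|u^m-u^n\|\le2\delta_n$ for $m\ge n$. Thus $u^n$ converges to some $u^*\in S$, and $\|u^n-u^*\|\le2\kappa\|d^n\|$. Taking $z=u^*$ in (2.4) gives (1.3) with $n_0=0$ and $\lambda^2=1-\theta/(4\kappa^2)$. □

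**Lemma 2.4.** *Let $x\in S$, $v=K^*(h-Kx)$ and $F=F_{x,v}$. Suppose that* (G) *holds at $(x,v)$, and that on each bounded subset of $F$ there is a bound*

$$\operatorname{dist}(p,S)\le C\|K(p-x)\|.\tag{2.5}$$

*Then the instance is uniformly linear.*

*Proof.* Put $\Psi:=\Phi-\Phi(x)$ and $r:=h-Kx$. Since $\langle v,u-x\rangle=\langle r,K(u-x)\rangle$, (2.3) gives
$$\|K(u-x)\|^2\le2\Psi(u),\qquad D_{x,v}(u)\le(1+2\|r\|^2)\Psi(u).$$
Let $u$ range over a bounded set. Its projection onto $F$ then does so too, and (2.5) yields
$$\operatorname{dist}(u,S)\le(1+C\|K\|)\operatorname{dist}(u,F)+C\|K(u-x)\|.$$
By (G), the right side is at most a constant times $\Psi(u)^{1/2}$. Lemma 2.3 applies. □

We turn to necessity. A sequence need not visit the places where $g$ is nearly flat. The next lemma chooses $K$ so that the iteration reduces to a monotone map of a half-line, which cannot skip them.

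**Lemma 2.5.** *If $g$ is always linear, then it passes the line test.*

*Proof.* Suppose that the test fails at $(w,e)$. Put $x:=P(w)$ and $v:=w-x$. Then $\langle v,e\rangle=\mu'(0)=0$, we have $\mu>0$ on $(0,\infty)$, and $\liminf_{t\downarrow0}\mu(t)/t^2=0$.

Let $K$ be the orthogonal projection onto $e^\perp$, and take $h:=Kw$ and $s_n\equiv1$. Then $K^*(h-Kx)=v$, so $x\in S$. With $t_n:=\langle u^n-x,e\rangle=\langle u^n-w,e\rangle$, Algorithm 1 becomes

$$u^{n+1}=P(w+t_ne),\qquad t_{n+1}=\phi(t_n),\tag{2.6}$$

where
$$\phi(t):=\langle P(w+te)-w,e\rangle=t-\mu'(t).$$
The function $\phi$ is continuous and nondecreasing. By convexity of $\mu$, it satisfies $\phi(t)<t$ for $t>0$.

Choose $\rho_j\downarrow0$ with $\varepsilon_j:=\mu(2\rho_j)/\rho_j^2\to0$. Convexity gives

$$\mu'(t)\le\varepsilon_j\rho_j\quad\text{for }0\le t\le\rho_j.\tag{2.7}$$

In particular $\phi(\rho_j)>0$ for large $j$, so $\phi>0$ on $(0,\infty)$.

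Take any $u^0$ with $t_0>0$. Then $t_n$ is positive and decreases to $0$. By (2.6),

$$t_n\le\|u^n-x\|\le t_{n-1}\quad\text{for }n\ge1,\tag{2.8}$$

so $u^n\to x$. For large $j$, let $n=n_j$ be the first index with $t_n\le\rho_j$. Since $\phi$ is nondecreasing, $t_n\ge\phi(\rho_j)\ge(1-\varepsilon_j)\rho_j$. Two more uses of (2.7) give $t_{n+2}\ge(1-3\varepsilon_j)\rho_j$. Therefore
$$\frac{\|u^{n+2}-x\|}{\|u^{n+1}-x\|}\ge\frac{t_{n+2}}{t_n}\ge1-3\varepsilon_j.$$
As $n_j\to\infty$, this contradicts (1.3). □

**Lemma 2.6.** *If $g$ is always linear, or satisfies FC, then all its faces are finite-dimensional.*

*Proof.* Suppose that $F=F_{x^0,v}$ is infinite-dimensional. Choose linearly independent $y^1,y^2,\ldots\in F-x^0$ of norm at most $1$, and put $x:=x^0+\sum_{i\ge1}2^{-i-1}y^i\in F$. Then $x\pm2^{-i-1}y^i\in F$, so the cone of $F$ at $x$ contains the span of the $y^i$. Hence there are orthonormal vectors $b^i$ and numbers $\delta_i\in(0,1]$ with $x+\delta_ib^i\in F$. By (2.2), the sequence $b^i$ is flat at $(x,v)$, so FC fails.

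Define $Kb^i:=b^i/(i+1)$, and let $K$ be the identity on the orthogonal complement of the $b^i$. This complement contains $v$. Put $h:=Kx+v$ and $s_n\equiv1$, so that $x\in S$. The points
$$u^n:=x+\sum_{i\ge1}2^{-i}\delta_i\big(1-(i+1)^{-2}\big)^nb^i$$
lie in $F$ and satisfy $u^n-K^*(Ku^n-h)=u^{n+1}+v$. By (2.2), $P(u^{n+1}+v)=u^{n+1}$, so they are generated by Algorithm 1. They converge to $x$, and $\|u^n-x\|^{1/n}\to1$. Thus $g$ is not always linear. □

The next lemma recovers the geometry of $g$ from its behavior along lines.

**Lemma 2.7.** *Suppose that $g$ passes the line test and has finite-dimensional faces. Then* (P) *holds. If FC holds as well, then so does* (G).

*Proof.* We first prove the following implication:

$$\text{if }e^j\text{ is flat at }(x,v)\text{ and }e^j\to e,\text{ then }x+te\in F_{x,v}\text{ for some }t>0.\tag{2.9}$$

By (1.4), flatness gives $\langle v,e\rangle=0$ and $\beta(r_je^j)=o(r_j^2)$. Take $w=x+v$. Then $\mu'(0)=0$, and (2.1) gives
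$$\mu(r_j)\le\beta(r_je^j)+\tfrac12r_j^2\|e-e^j\|^2=o(r_j^2).$$
By the line test, $\mu(t)=0$ for some $t>0$. Then $\beta(te)=0$ by (2.1), which proves (2.9).

Fix $F=F_{x,v}$ and $D=D_{x,v}$. By (2.2), any sequence of unit vectors in the cone of $F$ at a point $x'\in F$ is flat at $(x',v)$. So (2.9) shows that all these cones are closed, and (P) follows from Lemma 2.2.

Now assume FC, and suppose that (G) fails. Then there is a bounded sequence $z^j$ with
$$d_j:=\operatorname{dist}(z^j,F)>0,\qquad D(z^j)\le d_j^2/j^2.$$
Let $p^j$ be the projection of $z^j$ onto $F$, and put $e^j:=(z^j-p^j)/d_j$. We shall move these normal vectors to a common base point.

By (P), all $p^j$ lie in one polytope contained in $F$. After passing to a subsequence, each $p^j$ is a convex combination, with positive coefficients, of the same points $a^1,\dots,a^l\in F$. Since $\langle e^j,y-p^j\rangle\le0$ for $y\in F$, equality holds at every $a^i$. The barycenter $q$ of the $a^i$ therefore satisfies

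$$\langle e^j,y-q\rangle\le0\quad\text{for all }y\in F.\tag{2.10}$$

With $\tau:=1/(2l)$, we can write $q=\tau p^j+(1-\tau)q^j$ with $q^j\in F$. For $r_j:=\tau d_j/j\to0$,
$$q+r_je^j=(1-\tau)q^j+\tau(1-1/j)p^j+(\tau/j)z^j.$$
Convexity gives $D(q+r_je^j)\le\tau d_j^2/j^3=r_j^2/(\tau j)$. So $e^j$ is flat at $(q,v)$. By FC, a subsequence converges to a unit vector $e$. By (2.9), $q+te\in F$ for some $t>0$. Passing to the limit in (2.10) with $y=q+te$ gives $t\le0$, a contradiction. □

The last lemma treats separable penalties. The operator constructed there feeds each nearly flat coordinate at the time when the error reaches the scale of that coordinate.

**Lemma 2.8.** *If $g$ is separable and always linear, then it satisfies FC.*

*Proof.* Suppose that FC fails at $(x,v)$, and write $\beta(y)=\sum_k\beta_k(y_k)$ with $\beta_k\ge\beta_k(0)=0$. For all $k_0$ and $\varepsilon>0$, there are $k>k_0$ and $t$ such that

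$$0<|t|<\varepsilon,\qquad\beta_k(t)\le\varepsilon t^2.\tag{2.11}$$

Otherwise every flat sequence would satisfy $\sum_{k>k_0}(e^j_k)^2\to0$ for some $k_0$, and would have a convergent subsequence.

Put $\eta_j:=2^{-j}$, $\delta_0:=\frac12$ and $\rho_0:=1$. For $j=1,2,\ldots$ in turn, set $\delta_j:=\min\{\delta_{j-1}/2,\rho_{j-1}/j\}$. Next choose an integer $l_j\ge1$, and then $\varepsilon_j>0$, such that

$$\max\big\{(1-2\eta_j)^{l_j},\ (l_j+1)\varepsilon_j\big\}<\tfrac14(1-\eta_j)^{l_j}\delta_j^2.\tag{2.12}$$

Finally use (2.11) to choose a new index $k_j$ and $\rho_j\in(0,\eta_j)$ with $|v_{k_j}|\le\eta_j$ and $\beta_{k_j}(\rho_j)\le\frac12\varepsilon_j^2\rho_j^2$. Here we reverse the sign of that coordinate if necessary.

The function $\sigma_j:=\operatorname{prox}_{\beta_{k_j}}$ is nondecreasing, and $0\le\sigma_j(t)\le t$ for $t\ge0$. Since $\frac12(t-\sigma_j(t))^2\le\beta_{k_j}(t)$, we have

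$$\sigma_j(t)\ge t-\varepsilon_j\rho_j\quad\text{for }0\le t\le\rho_j.\tag{2.13}$$

Index the selected coordinates by $j$. Since $\delta_j\le\eta_j/2$, the vector $b:=(\delta_j/\sqrt{\eta_j})_{j\ge1}$ has norm at most $\frac12$. Let
$$K:=(I-b\otimes b)^{1/2}\operatorname{diag}(\sqrt{\eta_j})$$
on the selected coordinates, and $K:=I$ on the others. Then $K$ is injective, $\|K\|\le1$, and $v=K^*r$ for some $r$, because $\sum_jv_{k_j}^2/\eta_j<\infty$. For $h:=Kx+r$, the unique solution is $x$.

Take $s_n\equiv1$ and $u^0:=x+\delta$, where $\delta=(\delta_j)_{j\ge1}$. The error $y^n:=u^n-x$ is nonnegative and supported on the selected coordinates, and it obeys
$$y_j^{n+1}=\sigma_j\big((1-\eta_j)y^n_j+\delta_j\langle\delta,y^n\rangle\big).$$
By (1.3), $C:=1+\sum_n\|y^n\|$ is finite. The recursion gives $y_j^n\le C\delta_j$. So for large $j$ and all $n$,
$$\sum_{i>j}y_i^n\le2C\delta_{j+1}\le\rho_j/2.$$

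For large $j$, let $n=n_j$ be the last index with $\|y^n\|\ge\rho_j$. Then $\sum_{i\le j}y^n_i\ge\rho_j/2$, so $\langle\delta,y^n\rangle\ge\delta_j\rho_j/2$. By (2.13) and induction on $l$,
$$y_j^{n+1+l}\ge\big[\tfrac12(1-\eta_j)^l\delta_j^2-(l+1)\varepsilon_j\big]\rho_j\quad\text{for }l\ge0.$$
The case $l=0$ gives $0<\|y^{n+1}\|<\rho_j$, so $n_j\to\infty$. The case $l=l_j$ and (2.12) give
$$\|y^{n+1+l_j}\|>(1-2\eta_j)^{l_j}\|y^{n+1}\|.$$
Since $\eta_j\to0$, this contradicts (1.3). □

*Proof of Theorem 1.3.* (b)⇒(a). Given an instance, take $x\in S$ and $v=K^*(h-Kx)$. By (P), each bounded subset of $F_{x,v}$ lies, together with $x$, in a polytope contained in $F_{x,v}$. Lemma 2.1 and (2.3) give (2.5), and Lemma 2.4 applies.

(a)⇒(b). Since $g$ is always linear, (P) follows from Lemmas 2.5–2.7. For (G), let $v\in\partial g(x)$, and take $H=\mathbb R$, $Ku:=\langle v,u\rangle$ and $h:=\langle v,x\rangle+1$. By (2.3), $S=F_{x,v}$ and $\Phi-\min\Phi\le D_{x,v}$. Use the constant step $s=1/(1+\|v\|^2)$, and let $u^0$ range over a bounded set. By (a),
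$$\|u^1-u^0\|\ge(1-\lambda)\|u^0-u^*\|\ge(1-\lambda)\operatorname{dist}(u^0,F_{x,v}).$$
The descent inequality $\Phi(u^0)-\Phi(u^1)\ge\|u^1-u^0\|^2/(2s)$, valid for $s\|K\|^2\le1$, now gives (G).

(b)⇒(c). We have shown that (a) holds, so $g$ is always linear. By (G), the distance from a flat sequence to the span of $F_{x,v}-x$ tends to zero. This span is finite-dimensional by (P), so FC holds.

The implication (c)⇒(d) is Lemma 2.5, and (d)⇒(b) follows from Lemmas 2.6 and 2.7. FC is trivial in finite dimensions, and the assertion on separable penalties is Lemma 2.8. □

*Proof of Corollary 1.4.* By Theorem 1.3, the line test fails. Use the instance constructed in Lemma 2.5. The function $\mu'$ is semialgebraic and positive on $(0,\infty)$. Its Puiseux expansion gives $\mu'(t)=at^{1+\gamma}(1+o(1))$ as $t\downarrow0$, with $a>0$ and $\gamma$ rational. The failure of the test forces $\gamma>0$. If $t_0>0$, then (2.6) gives $t_{n+1}^{-\gamma}-t_n^{-\gamma}\to a\gamma$. By (2.8),

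$$\|u^n-x\|\sim(a\gamma n)^{-1/\gamma}.\tag{2.14}$$

This is the assertion, with $\alpha=1/\gamma$. □

## 3 Proof of Theorem 1.5

Both parts use the differentiability almost everywhere of a resolvent-type map, a device that goes back to Mignot [15].

*Proof of* (a). Since $g$ has bounded sublevel sets, (1.1) is solvable for every $h$. If $x,x'$ are solutions for $h,h'$, then monotonicity of $\partial g$ gives $\|Kx-Kx'\|^2\le\langle h-h',Kx-Kx'\rangle$. So $Z(h):=Kx$ is well defined and nonexpansive. A Lipschitz map of a separable Hilbert space into itself is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [17]. Fix a point $h$ of differentiability and a solution $x$. Put $r:=h-Kx$, $v:=K^*r$ and $F:=F_{x,v}$.

Let $y\in F-x$ and $t\in(0,1]$. By (2.2), $x+ty$ is a solution for the data $h+tKy$. Hence $Z'(h)Ky=Ky$. Let $x_t$ be a solution for the data $h-tKy$, with residual $r_t:=h-tKy-Kx_t$. As $t\downarrow0$,
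$$Kx_t=Kx-tKy+o(t),\qquad r_t=r+o(t).$$
Since $K^*r_t\in\partial g(x_t)$ and $\langle r,Ky\rangle=\langle v,y\rangle=0$, it follows that
$$\beta(x_t-x)\le\langle r_t-r,K(x_t-x)\rangle=o(t^2),\qquad\langle v,x_t-x\rangle=o(t).$$
Thus $D_{x,v}(x_t)=o(t^2)$. The points $x_t$ are bounded, because $g(x_t)$ is bounded above. By (G), $\operatorname{dist}(x_t,F)=o(t)$, and hence $\operatorname{dist}(Kx-tKy,KF)=o(t)$.

Consequently, every continuous linear functional that is nonnegative on $K(F-x)$ vanishes on that set. By the supporting hyperplane theorem, $Kx$ lies in the relative interior of the finite-dimensional convex set $KF$. So there are $\delta>0$ and a polytope $\Pi\subseteq F$ such that $K\Pi$ contains every point of the affine hull of $KF$ within distance $\delta$ of $Kx$.

Let $p\in F$ with $\rho:=\|K(p-x)\|>0$. Choose $q\in\Pi$ with $K(q-x)=-(\delta/\rho)K(p-x)$. By (2.3), $(\delta p+\rho q)/(\delta+\rho)\in S$, so $\operatorname{dist}(p,S)\le\rho\|q-p\|/\delta$. This proves (2.5), and Lemma 2.4 applies. □

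*Proof of* (b). Let $x$ solve an instance with $h\notin K(\arg\min g)$. Then $r:=h-Kx\ne0$, since otherwise $0\in\partial g(x)$. By permuting rows, it suffices to treat the instances with $r_1\ne0$.

Write $r=(r_1,r')$. Let $k\in\mathbb R^N$ be the first row of $K$, and let $K'$ consist of the other rows. For $w:=x+K^*r$ we have $x=P(w)$, and therefore

$$k=\frac{w-P(w)-(K')^*r'}{r_1},\qquad h=KP(w)+r.\tag{3.1}$$

These formulas define a locally Lipschitz map $\Lambda:(w,r,K')\mapsto(K,h)$ on the open set $\{r_1\ne0\}$. Its domain and its target both have dimension $mN+m$.

Let $\Omega_0$ be the set of triples at which $P'(w)$ does not exist. It is null by Rademacher's theorem. Let $\Omega_1$ be the set of the remaining triples at which $\Lambda'$ is singular. By the area formula [9], $\Lambda(\Omega_0\cup\Omega_1)$ is null.

Suppose that $(K,h)$ lies outside this null set. We claim that

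$$\liminf_{u\to x}\frac{\Phi(u)-\Phi(x)}{\|u-x\|^2}>0.\tag{3.2}$$

If not, (2.3) provides $t_j\downarrow0$ and unit vectors $e^j\to e$ with $Ke=0$ and $\beta(t_je^j)=o(t_j^2)$. For $z=t_je$, the minimum in (2.1) is then $o(t_j^2)$, so its minimizer satisfies $P(w+t_je)-x=t_je+o(t_j)$. Hence $P'(w)e=e$. By (3.1), the derivative of $\Lambda$ in the direction $(e,0,0)$ vanishes. This puts $(w,r,K')$ in $\Omega_1$, a contradiction.

By convexity, (3.2) implies that $S=\{x\}$ and that $\Phi$ has quadratic growth. Lemma 2.3 applies. If $g$ is a norm, then every pair $(K,h)$ is an instance and $K(\arg\min g)=\{0\}$. □

## 4 Examples

The first example is a converse to the polyhedral theory of Luo and Tseng [14]. The second lies outside SP. The third gives a sharp threshold in infinite dimensions, and the fourth shows that the exceptional data in Theorem 1.5 do occur.

**Example 4.1.** Let $g$ be the indicator function of a nonempty closed convex set $C\subseteq X$, so that Algorithm 1 is the projected Landweber method. Then *$g$ is always linear if and only if $C$ is boundedly polyhedral.*

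Indeed, $F_{x,0}=C$, so necessity follows from Lemmas 2.5–2.7, without FC. Conversely, if $C$ is boundedly polyhedral, then SP follows from Lemma 2.1.

**Example 4.2.** On $\mathbb R^N$, let $g(u):=\psi(\|u\|_1)$, where $\psi(t):=5t+(t-1)^4$. For $v=(5,0,\dots,0)$,
$$g(u)-\langle v,u\rangle=5(\|u\|_1-u_1)+(\|u\|_1-1)^4.$$
This function has the unique minimizer $(1,0,\dots,0)$ and grows only quartically along the first axis. So SP fails.

On the other hand, every $v\in\partial g(x)$ has the form $c\tilde v$, with $\tilde v\in\partial\|\cdot\|_1(x)$ and $c=\psi'(\|x\|_1)\ge1$. The face $F_{x,v}$ equals the face of $\|\cdot\|_1$ at $(x,\tilde v)$. By convexity of $\psi$, the function $D_{x,v}$ dominates the corresponding function for $\|\cdot\|_1$. Hence $g$ has the PGP, and every instance is uniformly linear.

**Example 4.3.** On $l^2$, consider the sorted $\ell_1$ penalty [3]
$$g(u):=\sum_k\omega_k|u|_{(k)},$$
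where $|u|_{(k)}$ is the $k$th largest modulus, $\omega_1\ge\omega_2\ge\dots\ge0$ and $\omega_1>0$. Put $W_n:=\omega_1+\dots+\omega_n$. Then

$$g\text{ is always linear}\iff\inf_{n\ge1}W_n/\sqrt n>0.$$

For $\omega_k=k^{-a}$ with $a\ge0$, the condition is $a\le\frac12$. In particular, the weights may tend to zero.

Suppose that $W_n\ge c\sqrt n$ with $c>0$, so that all weights are positive. Let $v$ be a subgradient. Then $f:=g-\langle v,\cdot\rangle$ is sublinear and nonnegative. Call a finitely supported vector with entries in $\{0,\pm1\}$ an atom.

For atoms $z$ with $n$ nonzero entries, $g(z)=W_n$, while $\langle v,z\rangle=o(\sqrt n)$ uniformly. Thus $f(z)\ge c\|z\|/2$ for large $n$. For fixed $n$, no sequence of distinct such atoms has $f\to0$. Indeed, a subsequence would converge weakly to an atom $z'$ with $n'<n$ nonzero entries, giving $W_n=\langle v,z'\rangle\le W_{n'}$.

Hence $f$ vanishes on only finitely many atoms, and $f(z)\ge c'\|z\|$ on all the others, for some $c'>0$. Let $G$ be the cone generated by the former. If $g(u)<\infty$, the atoms $z(t):=(\operatorname{sign}(u_k)1_{|u_k|>t})_k$ satisfy
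$$u=\int_0^\infty z(t)\,dt,\qquad f(u)=\int_0^\infty f(z(t))\,dt\ge c'\operatorname{dist}(u,G).$$
Since $f=0$ on $G$, SP holds.

Suppose instead that the infimum is zero. Choose $0=n_0<n_1<\cdots$ with $n_i\ge2n_{i-1}$ and $W_{n_i}^2\le2^{-i}n_i$. On each block $n_{i-1}<k\le n_i$, let $v_k$ be the average of the weights over that block. Then $\|v\|^2\le\sum_i2W_{n_i}^2/n_i<\infty$. The sequence $v$ is nonincreasing, and $v_1+\dots+v_n\le W_n$, with equality at each $n_i$. So $\langle v,\cdot\rangle\le g$. The linearly independent vectors $1_{\{1,\dots,n_i\}}/W_{n_i}$ all satisfy $g=\langle v,\cdot\rangle=1$, and thus lie in one face. By Lemma 2.6, $g$ is not always linear.

**Example 4.4.** Let $g$ be the nuclear norm on $\mathbb R^{2\times2}$, for which Zhou and So [22] showed that the error bound can fail. Take
$$w=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad e=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
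For small $t$, the singular values of $w+te$ are $\sigma_\pm=\frac32\pm\frac12\sqrt{1+2t^2}$. Hence $E(w+te)=\sigma_+-\frac12+\frac12\sigma_-^2$, and
$$\mu(t)=\tfrac12(1-\sigma_-)^2=\tfrac18t^4+O(t^6).$$
The line test fails. By (2.14), on the instance of Lemma 2.5, singular value thresholding with unit steps satisfies $\|u^n-\operatorname{diag}(1,0)\|\sim n^{-1/2}$ whenever $\langle u^0,e\rangle>0$.

For matrices of any finite size, the nuclear norm nevertheless satisfies (G). Its subdifferential is metrically subregular [22], which is equivalent to quadratic growth of the functions $g-\langle v,\cdot\rangle$; see [8]. Moreover, $G_v$ is a cone on which $\langle v,\cdot\rangle=g\ge\|\cdot\|$. Rescaling $p\in G_v$ therefore gives $\operatorname{dist}(p,F_{x,v})\le|\langle v,p-x\rangle|$, and (G) follows as in Remark 1.2(i). By Theorem 1.5(a), singular value thresholding converges Q-linearly for every fixed $K$ and almost every $h$. This covers every sampling pattern in matrix completion.
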